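# Solving random quadratic systems in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that, with probability tending to one, computes a certified approximate zero of $n$ Gaussian (Kostlan) quadratic equations in $n$ unknowns, over either the real or the complex numbers. It uses $n^{3+o(1)}$ operations of real arithmetic. The input has $\Theta(n^3)$ coefficients.

*Key words:* Computational complexity, Newton's method, Smale's 17th problem, random matrices.

## 1. Introduction

Renegar and Shub [13] reduced the analysis of several interior methods to one estimate: in a norm fitted to the problem, Smale's invariant $\gamma$ is small. We carry this idea to a problem that has neither convexity nor a central path.

For an analytic map $f$ between Banach spaces, with $Df(x)$ invertible, let
$$\beta(x):=\|Df(x)^{-1}f(x)\|,\qquad \gamma(x):=\sup_{k\ge2}\Big\|\frac1{k!}Df(x)^{-1}D^kf(x)\Big\|^{1/(k-1)}.$$

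**Theorem 1** (Smale [15]; see [13]). *If $\beta(x)\gamma(x)\le\frac18$, then the Newton iterates $x^{(i)}$ from $x$ exist, converge to a zero of $f$, and satisfy $\|x^{(i+1)}-x^{(i)}\|\le 2(\frac12)^{2^i}\beta(x)$.* □

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A symmetric bilinear map $T$ from an inner product space to $\mathbb F^n$ is *Gaussian* if, in an orthonormal basis, the vectors $T(e_i,e_j)$, $i<j$, and $T(e_i,e_i)/\sqrt2$ are independent standard Gaussians. This does not depend on the basis. A *Kostlan quadratic system* is a map $f(x)=\frac12T((1,x),(1,x))$, $x\in\mathbb F^n$, with $T$ Gaussian on $\mathbb F^{n+1}$.

We count real arithmetic operations, comparisons, square roots and Gaussian or uniform samples at unit cost.

**Theorem 2.** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. There is a randomized algorithm that, given $n$ quadratic equations on $\mathbb F^n$, performs*
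$$O\big(n^3\exp((\log\log n)^{C})\big)=n^{3+o(1)}$$
*operations, and either reports failure or returns $x\in\mathbb F^n$ with $\beta(x)\gamma(x)\le\frac18$ in the Euclidean norm. For a Kostlan quadratic system, the probability of failure, over the input and the algorithm, tends to $0$ as $n\to\infty$.*

The algorithm consists of $n^{o(1)}$ trials that can be run side by side. Each evaluates $O(\log^{41}n)$ Jacobians.

Smale's 17th problem [16] asks for an approximate zero of a random complex system in average polynomial time, and Smale raised the real case as well. The complex problem was solved by Beltrán and Pardo [2], Bürgisser and Cucker [4], and Lairez [8]. Lairez [9] later obtained a cost of $\mathrm{poly}(n,D)$ times the input size, where $D$ is the degree (see also [5]). For fixed $D$ this is not almost linear. For quadratics, the best published bound we know is $O(n^{11/2})$, due to Armentano et al. [1].

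Those methods follow a path that avoids the singular systems, which is not generally possible over $\mathbb R$. For real systems of bounded degree, Montanari and Subag [11] solve $n-O(\sqrt{n\log n})$ equations in $n$ unknowns in polynomial time (see also [18]). We know of no earlier polynomial-time algorithm for square real quadratic systems.

Theorem 2 has limits. It treats only degree two. It gives success with high probability, whereas the complex results above bound the expected time. We do not study bit complexity, and our exponents are far too large for practical use.

In Section 2 we state three lemmas on Gaussian matrices. The two that need proof are proved in Appendix A, by the Schur complement method of random matrix theory (e.g., [7]).

In Section 3 we consider walks with mutually orthogonal steps. Such walks come from Subag [17] and are used in [11]. We analyze them by Gaussian conditioning, as in Bolthausen [3].

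In Section 4 we alternate steps that refresh the Jacobian with Levenberg–Marquardt steps [10]. The residual falls geometrically. But every step uses up an unknown, so the descent stalls a power of $\log n$ short of Smale's criterion.

The algorithm of Section 5 therefore reuses most of the spent directions. In Section 6 we justify this with a norm halfway between $\|u\|$ and $\|Df(x)u\|$. In Section 7 a second descent reduces the shortfall to a power of $\log\log n$. In Section 8 the remaining gap is closed by repeated trials.

Logarithms are to base 2, $n$ is large, and $\lambda:=\lceil\log\log n\rceil$. The letters $c,C$ denote positive absolute constants, and $L$ denotes a quantity $(\log n)^C$. All three may change from line to line. "Whp" means with probability $1-o(1)$. We write $\Pi_W$ for the orthogonal projection onto $W$, and $G$ for a standard Gaussian matrix.

## 2. Gaussian matrices

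For a matrix $X$ with $n$ rows and $\eta>0$, put
$$R_\eta(X):=(\eta^2+XX^*)^{-1},\qquad |a|_{X,\eta}^2:=\eta\,a^*R_\eta(X)a,\qquad \mu_\eta(X):=\eta\operatorname{tr}R_\eta(X).$$
Deleting columns of $X$ increases $|a|_{X,\eta}$. By interlacing, a change of rank $r$ alters $\mu_\eta$ by at most $r/\eta$. The singular value decomposition gives
$$|a|^2_{X,\eta}\le\|a\|^2/\eta,\qquad |a|^2_{X,\omega}\le\max(\omega/\eta,\eta/\omega)\,|a|^2_{X,\eta}.\tag{2.1}$$
For $v=-X^*R_\eta(X)a$ it gives
$$\|v\|^2\le|a|^2_{X,\eta}/\eta,\qquad\|a+Xv\|^2\le\eta|a|^2_{X,\eta}.\tag{2.2}$$

At most $2\eta\mu_\eta$ eigenvalues of $(XX^*)^{1/2}$ lie below $\eta$. Those above $\omega$ contribute at most $2(\eta/\omega)\mu_\omega$ to $\mu_\eta$. Hence
$$\mu_\eta\ge1/\Lambda,\ \ \mu_{4\Lambda^2\eta}\le\Lambda\ \Longrightarrow\ \text{at least }\eta/(2\Lambda)\text{ of them are at most }4\Lambda^2\eta.\tag{2.3}$$

**Lemma 1.** *Let $X_0$ be a fixed $n\times q$ matrix with $q\le n$, let $d=n-q+1$, and let $X=X_0+\sqrt t\,G$. If $\Lambda\ge1$ and $\eta\ge C_0d\Lambda$, where $C_0$ is an absolute constant, then for every fixed $a$,*
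$$\mathbb E\big[\,|a|^2_{X,\eta}\,;\ \Lambda^{-1}\le\mu_\eta(X)\le\Lambda\big]\le C\Lambda\,|a|^2_{X_0,\eta+t}.$$

**Lemma 2.** (a) *Let $X=\sqrt t\,G$ be $n\times n$, with $n/2\le t\le4n$. With probability at least $1-n^{-10}$, we have $\|X\|\le Cn$ and $c\le\mu_\eta(X)\le C$ for all $\eta\in[\log^2n,2n]$.*

(b) *Let $X_0,X,d$ be as in Lemma 1, with $1\le d,t\le\sqrt n$. Assume that $c\le\mu_\omega(X_0)\le C$ for $\omega\in[\sqrt t,2n]$. Then for $\Lambda\ge1$ and $\eta\le n$,*
$$\mathbb P\big(\mu_\eta(X)\notin[\Lambda^{-1},\Lambda]\big)\le C(1/\Lambda+d/\eta).$$

A square matrix $X$ and a number $\kappa\ge1$ determine two norms on the domain of $X$,
$$\|u\|_\pm:=\|(\kappa^2+X^*X)^{\pm1/4}u\|.$$
The same formulas with $XX^*$ give two norms on the target. They satisfy $\|a\|_-\le\|a\|/\sqrt\kappa$ and
$$\|Xu\|_-\le\|u\|_+\le\|Xu\|_-+\sqrt\kappa\|u\|,\qquad\|a\|_-^2\le C\sum_{\eta=\kappa,2\kappa,4\kappa,\dots}|a|^2_{X,\eta}.\tag{2.4}$$
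We write $[\![\,\cdot\,]\!]$ for the norm of a linear or bilinear map from $\|\ \|_+$ to $\|\ \|_-$.

If $X$ satisfies the conclusion of Lemma 2(a) and $\kappa\ge\log^2n$, then (2.4) gives $\operatorname{tr}(\kappa^2+XX^*)^{-1/2}\le C\log n$.

**Lemma 3.** *Assume that $\operatorname{tr}(\kappa^2+XX^*)^{-1/2}\le L$. A standard Gaussian vector $g$, a standard Gaussian matrix $G$ and a Gaussian bilinear map $T$, all independent of $X$, satisfy*
$$\mathbb E\|g\|_-\le L,\qquad\mathbb E[\![G]\!]\le L/\sqrt\kappa,\qquad\mathbb E[\![T]\!]\le L/\kappa.$$

The first bound is immediate. The others are Chevet's inequality [6] and its version for three factors, both consequences of the Sudakov–Fernique comparison. These bound the expected norm of a Gaussian tensor with weights $M_i$ by $C\sum_i\|M_i\|_F\prod_{j\ne i}\|M_j\|$.

## 3. Orthogonal walks

Let $E\subseteq\mathbb F^n$ be a subspace, and let
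$$F(u)=y_0+A_0u+\tfrac12T(u,u),\qquad u\in E,$$
where $T$ is Gaussian on $E$ and independent of $(y_0,A_0)$.

A *walk* is a sequence $z_0=0$, $z_i=z_{i-1}+r_ie_i$, in which the lengths $r_i$ are fixed in advance and the $e_i\in E$ are orthonormal. Let $P_i$ project onto the complement of $e_1,\dots,e_i$ in $E$. The direction $e_i$ may depend on $F(z_j)$ and $DF(z_j)P_j$ for $j<i$, and on private randomness.

For the analysis only, take independent standard Gaussian matrices $G_i'$ and set
$$G_i:=T(e_i,\cdot)P_i+G_i'(I-P_i),\quad g_i:=T(e_i,e_i)/\sqrt2,\quad A_i:=A_0+\sum_{j\le i}r_jG_j,\quad a_i:=A_{i-1}e_i.$$
Then
$$DF(z_i)P_i=A_iP_i,\qquad F(z_i)=F(z_{i-1})+r_ia_i+r_i^2g_i/\sqrt2.\tag{3.1}$$

Suppose that, given the past up to the choice of $e_i$, the map $T$ is Gaussian on the range of $P_{i-1}$. It then splits into three independent parts: $T(e_i,e_i)$, $T(e_i,\cdot)P_i$, and its restriction to the range of $P_i$. By induction, *the $G_i$ and $g_i$ are standard Gaussians, independent of each other and of the past, and $T$ remains Gaussian on the unused subspace given all of them.*

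The algorithm can use only $A_iP_i$, while Lemma 1 cannot handle directions deleted in the future. We claim that those deletions cost little.

Fix a time $I$ and $\eta>0$. Put $t_i:=\sum_{l=i}^Ir_l^2$ and $|a|_i:=|a|_{A_IP_i,\eta}$. Call a random vector *real-world* if it does not depend on the $G'_l$. We have
$$A_Ie_i=a_i+\sqrt{t_i}\,w_i,\qquad w_i:=t_i^{-1/2}\sum_{l=i}^Ir_lG_l'e_i.\tag{3.2}$$
Given all real-world variables, the $w_i$ are independent standard Gaussians.

**Claim 1.** *Let $a$ be real-world, $0\le j\le I$ and $\Lambda\ge1$. Outside an event of probability $CI\Lambda/\eta$, the conditions*
$$\min_i\mu_\eta(A_IP_i)\ge\frac1\Lambda,\qquad\Sigma:=\sum_{i=1}^I\frac{\Lambda|a_i|_i^2}{\eta+t_i}\le\frac1{100}$$
*imply $|a|_I^2\le2|a|_j^2$.*

To prove this, put $b=A_Ie_i$. The Sherman–Morrison formula gives
$$|a|_{i-1}^2=|a|_i^2-\frac{|\langle a,b\rangle_i|^2}{\eta+|b|_i^2}.\tag{3.3}$$
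The vector $w_i$ is independent of $a$, $a_i$ and $A_IP_i$. By Chebyshev's inequality, the first condition implies $|w_i|_i^2\ge1/(2\Lambda)$ outside an event of probability $8\Lambda/\eta$. The second condition then gives $\eta+|b|_i^2\ge(\eta+t_i)/(8\Lambda)$. So the relative loss in (3.3) is at most
$$\frac{16\Lambda|a_i|_i^2}{\eta+t_i}+\frac{16\Lambda|\langle a,w_i\rangle_i|^2}{|a|_i^2}.$$
The last term has expectation at most $16\Lambda/\eta$. By Markov's inequality, the losses sum to at most $\frac12$ outside an event of the stated probability. This proves the claim.

## 4. The descent

A *descent from $k_a$ to $k_b$* is a walk made of cycles indexed by the powers of two $k=k_a,k_a/2,\dots,k_b$. Cycle $k$ has parameters
$$\ell=\lambda+\log k,\quad m=\ell^{40},\quad\rho=k/\ell^{20},\quad\sigma=k/\ell^{45},\quad\eta=k/\ell^6,\quad\Lambda=\ell^3.$$

It begins with $m$ *blind steps* of length $\sqrt{k/m}$. For each, we compute from $DF(z)P$ alone an unused unit vector $e$ with $\|DF(z)e\|\le2\sigma$, and give it a random sign.

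It ends with a *correcting step*. We draw a standard Gaussian $\xi$ and set
$$\tilde y:=F(z)+\rho\xi,\qquad X:=DF(z)P,\qquad v:=-X^*R_\eta(X)\tilde y.$$
The step is $v+\alpha e$. Here $e\perp v$ is an unused unit vector with $\|Xe\|\le2\sigma$, and $\alpha\geq 0$ makes the length $\sqrt\rho$. The purpose of $\xi$ will appear in Section 5.

If a step cannot be formed, we substitute any unused direction, with a random sign. Thus the walk is always defined.

Let $K$ be the number of steps and $d=n-\dim E$. Assume that $k/\ell^{12}\ge(d+K+2)^2$ in every cycle. Fix $\eta_*\ge k_b$. We use three hypotheses.

- **(H1)** $|y_0|^2_{A_0,k}\le k^2/m$ for the first cycle.
- **(H2)** Every $A_i$ met in cycle $k$ has norm at most $\sigma$ on some subspace of dimension $K+2$.
- **(H3)** $2/\Lambda\le\mu_\eta(A_I)\le\Lambda/2$ whenever $I$ is the last blind step of a cycle. The same holds for $I=K$ and $\eta=\eta_*$, with the $\Lambda$ of the last cycle.

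A *noise vector* is a fixed linear combination of the $g_i$ and the $\xi$'s. It is independent of all the $A_i$.

**Claim 2.** *If (H1)–(H3) hold whp, then whp every step can be formed, and the following hold.*

(a) $|F(z_K)|_{A_KP_K,\eta_*}\le k_b$.

(b) $|a_i|^2_{A_KP_K,\eta_*}\le\eta_*+\sum_{l\ge i}r_l^2$ *for all $i$.*

(c) *In cycle $k$, each $r_ia_i$ is the sum of a vector of length at most $k^{3/2}$, a noise vector of variance at most $k^2$ per coordinate, and, in the first cycle only, possibly $-y_0$. The same holds for $F(z_K)$, with $k=k_b$.*

Call cycle $k$ *sound* if its steps can be formed and its correcting step $i$ satisfies
$$F(z_i)=y'+\rho\Big(\frac{g_i}{\sqrt2}-\xi\Big),\qquad\|y'\|^2\le\frac{k^3}{8m},\qquad|a_i|^2_{A_{i-1}P_i,k}\le\frac{Ck}{\ell^{9}}.\tag{4.1}$$
We show that the probability that the hypotheses hold and cycle $k$ is the first unsound cycle is at most $C\ell^{-2}$. These probabilities sum to $O(1/\lambda)$.

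First we bound $\Sigma$, for $(I,\eta)$ as in (H3). By interlacing, every $\mu_\eta(A_IP_i)$ lies in $[\Lambda^{-1},\Lambda]$. Given the past up to the choice of $e_i$, we have $A_IP_i=A_{i-1}P_i+\sqrt{t_i}\,GP_i$. So Lemma 1 bounds the expected $i$th term of $\Sigma$ by
$$C\Lambda^2\,|a_i|^2_{A_{i-1}P_i,\eta+t_i}/(\eta+t_i).$$

Let step $i$ belong to a cycle with parameters $k',\ell',m',\sigma'$. If it is a correcting step, then $\eta+t_i\ge k'/2$, and (2.1) and (4.1) give the bound $C\Lambda^2\ell'^{-9}$. The blind steps of that cycle contribute at most
$$C\Lambda^2\sum\sigma'^2/t_i^2\le C\Lambda^2(\sigma'm'/k')^2=C\Lambda^2\ell'^{-10}.$$
The sum over $\ell'\ge\ell$ is at most $C\ell^{-2}$. Hence the conclusion of Claim 1 is available outside an event of probability $C\ell^{-2}$.

Now let cycle $k$ start at time $j$, and put $I=j+m$. By (3.1), and by (4.1) or (H1),
$$\tilde y=y+\sum_{j<i\le I}r_ia_i+\nu.\tag{4.2}$$
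Here $y$ is known at time $j$ and has $|y|^2_{A_jP_j,k}\le k^2/m$, and $\nu$ is a noise vector of variance at most $Ck^2/m$.

On the event in question, $|y|_j^2$ has expectation at most $C\Lambda k^2/m$, by Lemma 1. The same is true of $|\nu|_0^2$, by independence. The middle term of (4.2) has length at most $2\sigma\sqrt{km}$, so its squared norm $|\ |_I^2$ is at most $k^2/m$. Markov's inequality and Claim 1 give
$$|\tilde y|_{X,\eta}^2\le C\ell^5k^2/m$$
outside an event of probability $C\ell^{-2}$.

By (2.2), $\|v\|^2\le C\ell^{11}k/m\le\rho$. With (H2), the correcting step can therefore be formed. The first equation of (4.1) holds with $y'=\tilde y+Xv+\alpha Xe$, and
$$\|y'\|^2\le Ck^3/(\ell m)+8\rho\sigma^2\le k^3/(8m).$$
Moreover $|Xv|^2_{X,k}\le|\tilde y|^2_{X,k}\le\ell^6|\tilde y|^2_{X,\eta}$. Thus for $i=I+1$ we have $|a_i|^2_{X,k}\le Ck\ell^{-9}$. By Sherman–Morrison this quantity equals $kx/(k+x)$, where $x=|a_i|^2_{A_{i-1}P_i,k}$. So the last part of (4.1) holds, and the cycle is sound.

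Part (c) follows from (4.1), (4.2) and $r_ia_i=y'-\tilde y$. For (a) and (b), take $I=K$ and $\eta=\eta_*$. Apply Claim 1 with $j=0$ to the noise vector in (4.1), and with $j=i$ to each $a_i$. The total exceptional probability is $O(\ell^{-2}+K^2\Lambda/\eta_*)=o(1)$. This proves the claim.

## 5. The algorithm

Let $k_0,k_1,k_2,k_3$ be the largest powers of two not exceeding
$$n,\qquad\log^{100}n,\qquad\log^{200}n,\qquad\lambda^{400}.$$
Put $\kappa=(\log n)^{C_1}$ and $\varepsilon=\kappa^{-C_2}$. We take $C_1$ large, and then $C_2$ large. The constants $C$ and the exponents in $L$ never depend on $C_1$ or $C_2$. Constants in $O(\cdot)$ may.

Put $r_0^2=n/\log^{40}n$. Rescale the unknowns and the equations so that the homogenizing coordinate is $r_0$. This does not affect $\beta\gamma$. A Kostlan system then has the form
$$r_0^2g_0/\sqrt2+r_0G_0x+\tfrac12T(x,x),$$
with $g_0,G_0$ standard, $T$ Gaussian on $\mathbb F^n$, and all three independent.

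Let $f_{\rm in}$ be the input. Draw an independent copy $f_{\rm new}$, put $\vartheta=1/n$, and set
$$f:=\frac{f_{\rm in}+\vartheta f_{\rm new}}{\sqrt{1+\vartheta^2}},\qquad f^\circ:=\frac{\vartheta f_{\rm in}-f_{\rm new}}{\sqrt{1+\vartheta^2}}.$$
Then $f$ and $f^\circ$ are independent Kostlan systems, and $\bar f:=f+\vartheta f^\circ$ is a multiple of the input. Write $T=D^2f$.

With $\delta:=\exp(-\lambda^{2001})$, run $\lceil\delta^{-2}\rceil$ trials of the following form, each with its own private randomness.

**Step 1.** Descend on $f$ from $k_0$ to $k_1$, with $E=\mathbb F^n$. Let $z$ be the endpoint, $V$ the span of the $K$ directions used, and $A:=Df(z)$.

**Step 2.** Call a direction $e_j$ of Step 1 *old* if $r_j\ge\varepsilon^{-2}$, and *recent* otherwise. Let $\Pi$ project onto the complement of the old directions. Draw a Gaussian $T^\flat$ on $\mathbb F^n$, and put
$$T'(u,v):=T(\Pi u,\Pi v)+T^\flat(u,v)-T^\flat(\Pi u,\Pi v),\qquad F(u):=f(z)+Au+\tfrac12T'(u,u).$$
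Let $E$ be the complement of the recent directions. Descend on $F|_E$ from $k_2$ to $k_3$. Let $u_1$ be the endpoint, $E'\subset E$ the unused subspace, and $X:=DF(u_1)\Pi_{E'}$.

**Step 3.** Choose $s$ uniformly in $[k_3^3,2k_3^3]$. Let $W$ be the span of the eigenvectors of $XX^*$ with eigenvalues below $s^2$. Let $X^\dagger$ be the pseudo-inverse of $\Pi_{W^\perp}X$. With $\zeta:=\vartheta f^\circ(z)$ and $p:=\lambda^2$, compute
$$h_0:=0,\qquad h_{i+1}:=-X^\dagger\big(F(u_1)+\zeta+\tfrac12T'(h_i,h_i)\big),\qquad u:=u_1+h_p.$$

**Step 4.** Apply $\lceil\log n\rceil$ Newton steps for $\bar f$, starting at $z+u$. Accept the result $x$ if $\beta(x)\|D\bar f(x)^{-1}\|_F\|D^2\bar f\|_F\le\frac18$.

An accepted point has $\beta\gamma\le\frac18$. The first walk has $K\le C\log^{41}n$ steps. The number of recent directions and the number of steps of the second walk are both $O(\lambda^{41})$. So both descents meet the size assumption of Section 4.

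Since $\Pi E=V^\perp$, the map $T'$ is Gaussian on $E$ given the first walk. Section 3 therefore applies to both walks. We number their steps consecutively.

Because residuals are read with noise, each $g_j$ keeps some randomness that the residuals do not reveal. By (3.1), the vectors $\tilde y$ of both walks, and $F(u_1)$, are sums of terms $r_ia_i$ and one of
$$O_b:=\sum_{0\le j<b}r_j^2g_j/\sqrt2+r_b^2\xi_b\quad(b\text{ a correcting step}),\qquad O_\infty:=\sum_{j\ge0}r_j^2g_j/\sqrt2.$$

Any shift of $(g_j)_{j\ge1}$ can be compensated so that all the $O$'s stay fixed: first adjust $g_0$ to fix $O_\infty$, and then adjust each $\xi_b$. The compensation is at most $L$ times the shift, because $r_j^2\le Lr_b^2$ for $j\ge b$, including $b=0$. Hence the covariance of $(g_j)_{j\ge1}$ given the $O$'s is at least $\theta^2I$, with $\theta=1/L$. Enlarging the probability space, we may write
$$g_j=g_j^0+\theta\chi_j\qquad(j\ge1).\tag{5.1}$$
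The $\chi_j$ are independent standard Gaussians. They are independent of the $g_j^0$, the $O$'s, the $G_j$ and the private randomness other than the $\xi$'s.

The directions of the first walk are functions of these last variables. The directions of the second walk, $X$ and $F(u_1)$ depend in addition on the old $\chi_j$, through $A|_E$. They do not depend on the other $\chi_j$.

## 6. A norm for the spent directions

In this section we consider the first walk. Each $A_i$ is a Gaussian matrix with variance between $r_0^2$ and $3n$, and the variance is at least $n/2$ from the first correcting step on. So Lemma 2(a) and (2.3) give (H2) and (H3), and (2.1) gives (H1). Claim 2 applies, and we use it with $\eta_*=k_2$ and with $\eta_*=\kappa$.

Put $\tilde A:=A_K$, $P:=P_K$ and $\bar r_j:=(\kappa+r_j^2)^{1/2}$. *From now on, $\|\ \|_\pm$ and $[\![\ ]\!]$ are defined by $\tilde A$ and $\kappa$.* The algorithm does not use these norms. We pass from at most $L$ bounds in expectation to bounds whp by Markov's inequality, without further comment.

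**Claim 3.** *Whp the following hold.*

(a) *For $j\le K$, we have $\|e_j\|_-\le L/\bar r_j$, $\|e_j\|_+\le L\bar r_j$ and $[\![T(e_j,\cdot)]\!]\le L/\sqrt\kappa$. Also $[\![A]\!]\le L$, $[\![T]\!]\le L/\kappa$ and $\|f(z)\|_-\le L$.*

(b) *Every $v$ satisfies $\|v\|_+\le L(\|Av\|_-+\sqrt\kappa\|v\|)$.*

(c) *Every $y$ can be written as $Av+y'$ with $v\in V^\perp$, $\|v\|_+\le L\|y\|_-$ and $\|y'\|\le L\sqrt\kappa\|y\|_-$.*

*Proof of (a).* Take $I=K$, so that $r_i^2\le t_i\le Lr_i^2$. Let $\|\ \|_{\pm,i}$ be the norms defined by $A_{i-1}$ and $t_i$. The trace condition of Lemma 3 holds for them, by Lemma 2(a) and scaling.

Let $a$ be a vector known once $e_i$ is chosen. Apply Lemma 1 to $\tilde A=A_{i-1}+\sqrt{t_i}\,G$ for each $\eta\le n$ in (2.4), and use (2.1) for $\eta>n$. Whp this gives
$$\|a\|_-\le L\|a\|_{-,i}.\tag{6.1}$$
Taking adjoints, the same holds on the domain. In particular $\|e_i\|_-\le L/r_i$. Since also $\|e_i\|_-\le1/\sqrt\kappa$, we get $\|e_i\|_-\le L/\bar r_i$.

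Claim 2(c) gives $\|a_i\|_{-,i}\le Lr_i$. Hence $\|a_i\|_-\le Lr_i$, and by (2.4), $\|e_i\|_{+,i}\le Lr_i$.

For $j<i$, put $\tau=\sum_{l=0}^{i-1}r_l^2$. Then $G_j$ is $(r_j/\tau)A_{i-1}$ plus a Gaussian matrix independent of $A_{i-1}$, and $r_j/\tau\le1/r_0$. By Lemma 3, the norm of $G_j$ from $\|\ \|_{+,i}$ to $\|\ \|_{-,i}$ is at most $L/r_i$. So (6.1) gives $\|G_je_i\|_-\le L$. The same splitting with $\tilde A$ gives $[\![G_j]\!]\le L/\sqrt\kappa$.

For $j\ge i$, the vector $G_je_i=G_j'e_i$ is a standard Gaussian independent of $\tilde AP$. Replacing $\tilde A$ by $\tilde AP$ only increases $\|\ \|_-$ on the target, and changes the trace in Lemma 3 by at most $K/\kappa$. So again $\|G_je_i\|_-\le L$.

Each $T(e_i,e_j)$ is one of the vectors $G_je_i$, $G_ie_j$, $\sqrt2g_i$. Thus all the vectors
$$b_{jl}:=T(e_j,e_l)-G_je_l$$
have $\|b_{jl}\|_-\le L$. Now
$$T(e_j,\cdot)=G_j+\sum_{l\le j}b_{jl}e_l^*,\qquad A=\tilde A+\sum_lB_le_l^*,\qquad B_l:=\sum_{j\ge l}r_jb_{jl}.\tag{6.2}$$
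We have $\|B_l\|_-\le Lr_l$. The bounds on $T(e_j,\cdot)$ and $A$ follow.

Next, $\tilde Ae_j=a_j+\sum_{l\ge j}r_lG_le_j$ has $\|\tilde Ae_j\|_-\le Lr_j$. So $\|e_j\|_+\le L\bar r_j$ by (2.4). It follows that $P$ and $\Pi$ have norm at most $L$ with respect to $\|\ \|_+$. Finally,
$$T(v,v')=T(Pv,Pv')+\sum_j(e_j^*v)\,T(e_j,v')+\sum_j(e_j^*v')\,T(e_j,Pv).$$
On $V^\perp$, the map $T$ is Gaussian given $\tilde A$, so Lemma 3 gives $[\![T]\!]\le L/\kappa$. The bound on $f(z)$ follows from Claim 2(c).

*Proof of (b).* By (5.1), $B_l=B_l^0+\sqrt2\,\theta r_l\chi_l$, where the $\chi_j$ are independent of $\tilde A$ and the $B_l^0$, and $\|B_l^0\|_-\le Lr_l$.

Put $S:=\kappa R_\kappa(\tilde A)$ and $\varphi_j:=S\chi_j$. We have $c\le\operatorname{tr}S\le C$, $\|S\|\le1/\kappa$ and $\|Sy\|\le\|y\|_-/\sqrt\kappa$. Computing second moments gives, whp,
$$\|\varphi_j\|_+\le L,\qquad\|\tilde A^*\varphi_j\|\le L\sqrt\kappa,\qquad\Big|\frac{\varphi_j^*B_l}{r_l}-\sqrt2\,\theta(\operatorname{tr}S)\mathbf 1_{j=l}\Big|\le\frac L{\sqrt\kappa}.$$
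For large $C_1$, the $K\times K$ matrix $(\varphi_j^*B_l/r_l)$ therefore has an inverse of norm at most $L$. Applying the $\varphi_j^*$ to $Av=\tilde Av+\sum_lB_l\,e_l^*v$, we find
$$\sum_lr_l|e_l^*v|\le L(\|Av\|_-+\sqrt\kappa\|v\|).$$
The same bound then holds for $\|\tilde Av\|_-$, and (2.4) gives (b).

*Proof of (c).* Let $\|y\|_-=1$ and $v_0:=\tilde A^*R_\kappa(\tilde A)y$. Then $\|v_0\|_+\le1$ and $\|y-\tilde Av_0\|\le\sqrt\kappa$.

By (3.2) and Claim 2(b), $|\tilde Ae_j|_{\tilde AP,\kappa}\le L\bar r_j$. By (2.2) we can write
$$\tilde Ae_j=\tilde Av_j+y_j,\qquad v_j\in V^\perp,\quad\|v_j\|\le L\bar r_j/\sqrt\kappa,\quad\|y_j\|\le L\bar r_j\sqrt\kappa.$$
By (2.4), $\|v_j\|_+\le L\bar r_j$. Since $|e_j^*v_0|\le L/\bar r_j$ and $A=\tilde A$ on $V^\perp$, the vector $v:=Pv_0+\sum_j(e_j^*v_0)v_j$ has the required properties. □

Parts (b) and (c) are stable. Let $A'$ be defined on a subspace containing $V^\perp$, with $[\![A'-A]\!]\le L/\sqrt\kappa$ there. For large $C_1$, both parts hold for $A'$ on that subspace, with doubled constants. For (b), absorb the error into the left side. For (c), decompose the error again and sum the geometric series.

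## 7. The second descent

In this section we consider Steps 2 and 3 of one trial. The length of $z$ is fixed in advance. So $\zeta$ is a Gaussian vector with variance between $c$ and $C$ per coordinate, independent of $f$ and the private randomness.

**Claim 4.** *Whp, $\dim W\le C\lambda^{1203}$, and there is $y_W\in W$ with $\|y_W\|^2\le C\lambda^{2000}$ such that*
$$[\![T-T']\!]\le L\varepsilon^2,\qquad\|u\|_+\le L\sqrt\kappa,\qquad\|F(u)+\zeta-(y_W+\Pi_W\zeta)\|_-\le\varepsilon,$$
$$\|DF(u)^{-1}y\|_+\le\kappa^C\|y\|_-\quad\text{for all }y.$$
*The vectors $u$ and $y_W$, and the truth of these statements, do not depend on $\Pi_W\zeta$.*

*The change of quadratic part.* With $\Theta:=T^\flat-T$,
$$(T'-T)(v,v')=\sum_{j\text{ old}}\big[(e_j^*v)\,\Theta(e_j,v')+(e_j^*v')\,\Theta(e_j,\Pi v)\big].$$
Old directions have $\|e_j\|_-\le L\varepsilon^2$. Hence $[\![T-T']\!]\le L\varepsilon^2$, and $[\![T']\!]\le L/\kappa$.

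*The hypotheses of the descent.* Write $A_i'$ for the matrices of the second walk. Since $A|_E$ extends $\tilde A|_{V^\perp}$, Claim 2(a) for the first walk gives (H1).

The matrix $A\Pi_E$ differs from $\tilde A$ by rank at most $K$. So $c\le\mu_\omega(A|_E)\le C$ for $CK\le\omega\le2n$. By (2.3), this gives (H2) at the first step.

Every later matrix is $A|_E+\sqrt t\,G$ with $\log^{198}n\le t\le3k_2$, so Lemma 2(b) applies. It gives (H3) with $\eta_*=s$. Let $N=O(\lambda^{41})$ be the number $d+K+2$ of Section 4 for this walk. Lemma 2(b) and (2.3), with $\Lambda=N^2$ and $\eta=N^4$, show that whp each of these matrices has norm at most $4N^8$ on a subspace of dimension $N$. Since $4N^8\le\sigma$, (H2) holds. Thus Claim 2 applies.

*The size of $u_1$.* By Lemma 3, $[\![A_i'-A]\!]\le L/\sqrt\kappa$ on $E$. By Claims 2(c) and 3(a), the steps of the second walk have $\|a_i\|_-\le L$. The stable form of Claim 3(b) gives $\|e_i\|_+\le L\sqrt\kappa$ for these steps. Hence $\|u_1\|_+\le L\sqrt\kappa$. Claim 2(c) also gives $\|F(u_1)\|_-\le L$.

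The matrix $X$ is the last $A_i'$ with the columns (3.2) removed, and these columns have $\|\ \|_-$-norm at most $L$. So $[\![X-A]\!]\le L/\sqrt\kappa$ on $E$, and Claim 3(b),(c) hold for $X$. Since $X^\dagger X$ is an orthogonal projection and $\|X^\dagger\|\le1$, part (c) gives
$$\|X^\dagger y\|\le\kappa\|y\|_-\quad\text{for all }y.\tag{7.1}$$

*Step 3.* We have $\mu_s(X)\le C\lambda^3$ and $|F(u_1)|_{X,s}\le k_3$. The first of these bounds $\dim W$. Also
$$\|X^\dagger a\|^2\le2|a|^2_{X,s}/s,\qquad\|\Pi_Wa\|^2\le2s|a|^2_{X,s}.\tag{7.2}$$
Whp, therefore, $\|h_1\|=o(1)$.

The matrix $X$ differs by rank at most $2K$ from a matrix as in Lemma 2(a). By (2.3), it has more than $\dim W$ singular values below $L$. So $\|X^\dagger\|\ge1/L$, and the term $X^\dagger\zeta$ makes $\|h_1\|\ge1/L$ whp.

Let $U\subset E'$ be the span of $h_1,\dots,h_p$, with Gram–Schmidt basis $d_1,d_2,\dots$. Each $d_i$ depends on $T'|_{E'}$ only through its values on the earlier basis vectors. As in Section 3, the vectors $T'(d_i,d_j)$, $i\le j$, are Gaussians of variance 1 or 2, independent of $X$ and $\tilde A$. There are at most $\lambda^4$ of them. Hence whp, for all $h,h'\in U$,
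$$|T'(h,h')|_{X,s}\le\lambda^4\|h\|\|h'\|,\qquad\|X^\dagger T'(h,h')\|\le\|h\|\|h'\|,\qquad\|T'(h,h')\|_-\le L\|h\|\|h'\|.\tag{7.3}$$
Since $h_{i+1}=h_1-\frac12X^\dagger T'(h_i,h_i)$, induction gives $\|h_i-h_1\|\le2\|h_1\|^2$ and $\|h_i-h_{i-1}\|\le2^{-i}$.

Put $y_W:=\Pi_W\big(F(u_1)+\frac12T'(h_{p-1},h_{p-1})\big)$. By (7.2) and (7.3), $\|y_W\|^2\le Csk_3^2\le C\lambda^{2000}$. Moreover,
$$F(u)+\zeta-(y_W+\Pi_W\zeta)=\tfrac12T'(h_p+h_{p-1},h_p-h_{p-1}).$$
The right side has $\|\ \|_-$-norm at most $L2^{-p}\le\varepsilon$. The formula for $h_p$ gives $\|Xh_p\|_-\le L$. So $\|h_p\|_+\le L\sqrt\kappa$ by Claim 3(b), and $\|u\|_+\le L\sqrt\kappa$. Since $X^\dagger$ vanishes on $W$, none of this depends on $\Pi_W\zeta$.

*The inverse of $J:=DF(u)$.* We have $[\![J-A]\!]\le L/\sqrt\kappa$, so Claim 3(b),(c) hold for $J$.

Call the recent directions and the directions of the second walk *live*. Then $\mathbb F^n$ is the orthogonal sum of the live directions, $U$, and $E'':=E'\cap U^\perp$.

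For live $j$, the vector $\chi_j$ of (5.1) does not influence $X$, $U$ or $u$. It enters $J$ only through the term $\sqrt2\,\theta r_j\chi_j$ of the column $Je_j$. On $E''$ we have $J=X+T'(h_p,\cdot)$, and the last term is $\|h_p\|$ times a standard Gaussian matrix that has not been used. Thus
$$J=J^0+\Gamma\Delta,$$
where $\Gamma$ is a standard Gaussian matrix independent of $J^0,\Delta,X,U,\tilde A$. The matrix $\Delta$ acts as $\sqrt2\,\theta r_j$ on a live $e_j$, as $\|h_p\|$ on $E''$, and as $0$ on $U$.

We examine $X^\dagger J^0$ on the three parts.

- For $v\in U$, (7.3) gives $\|X^\dagger J^0v-v\|\le\frac12\|v\|$.
- On $E''$, $X^\dagger J^0=X^\dagger X$ has norm at most 1.
- For live $j$, we have $\|e_j\|_+\le\kappa r_j$ and $[\![J]\!]\le L$. So (7.1) gives $\|X^\dagger J^0e_j\|\le\kappa^Cr_j$.

Since $\theta\ge1/L$ and $\|h_p\|\ge1/L$, these combine to give
$$\|v\|\le2\|\Pi_UX^\dagger J^0v\|+\kappa^C\|\Delta v\|\quad\text{for all }v.\tag{7.4}$$
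Condition on everything but $\Gamma$, and assume (7.4). Then $J$ is injective on $U$, and hence almost surely invertible.

Fix a unit vector $a$ and a number $x\ge1$, and let $v=J^{-1}a$. We adapt an argument of Sankar, Spielman and Teng [14]. A unit vector $\hat v$ spanning the kernel of $\Pi_{a^\perp}J$ is independent of $a^*\Gamma$. So $a^*J\hat v$ is a constant plus $\|\Delta\hat v\|$ times a standard Gaussian. With probability at least $1-C/x$,
$$\|\Delta v\|=\|\Delta\hat v\|/|a^*J\hat v|\le x.$$

Let $Y$ be the span of $a$ and $X^{\dagger*}U$, and let $Z$ be the kernel of $\Pi_{Y^\perp}J$. Both have dimension at most $p+1$. The space $Z$ contains $v$ and is independent of $\Pi_Y\Gamma$. So with probability at least $1-1/x$, the map $\Pi_Y\Gamma$ has norm at most $(p+1)x$ on $\Delta Z$. Since
$$\Pi_UX^\dagger J^0v=\Pi_UX^\dagger(a-\Pi_Y\Gamma\Delta v),$$
(7.4) gives $\|J^{-1}a\|\le\kappa^Cx^2$.

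Let $Y_0$ be the span of the left singular vectors of $\tilde A$ with singular values at most $\kappa^3$. Its dimension is at most $C\kappa^3$. Apply the last estimate to an orthonormal basis of $Y_0$, with $x=\kappa^4$. Whp $\|J^{-1}\Pi_{Y_0}\|\le\kappa^C$.

A unit vector $y\perp Y_0$ has $\|y\|_-\le\kappa^{-3/2}$. By Claim 3(c), it equals $Jv+y'$ with $\|v\|\le1$ and $\|y'\|\le\frac12$. Thus $\|J^{-1}\|\le\kappa^C+1+\frac12\|J^{-1}\|$, and so $\|J^{-1}\|\le\kappa^C$. Now Claim 3(c) gives $\|J^{-1}y\|\le\kappa^C\|y\|_-$, and Claim 3(b) gives $\|J^{-1}y\|_+\le\kappa^C\|y\|_-$. This proves the claim.

## 8. Repeated trials

In this section we finish the proof of Theorem 2.

*A sufficient condition for acceptance.* Suppose that a trial satisfies Claims 3 and 4, and that
$$\|y_W+\Pi_W\zeta\|\le\varepsilon,\tag{8.1}$$
$$[\![\vartheta Df^\circ(z)]\!]\le n^{-1/4},\qquad[\![\vartheta D^2f^\circ]\!]\le n^{-1/4}.\tag{8.2}$$
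We have the identity
$$\bar f(z+v)=F(v)+\zeta+\vartheta Df^\circ(z)v+\tfrac12(T-T'+\vartheta D^2f^\circ)(v,v).$$
It gives
$$\|\bar f(z+u)\|_-\le3\varepsilon,\qquad[\![D\bar f(z+u)-J]\!]\le\varepsilon,\qquad[\![D^2\bar f]\!]\le1.$$
For large $C_2$, the invariants of $\bar f$ at $z+u$ in the norm $\|\ \|_+$ therefore satisfy $\beta\le\kappa^C\varepsilon$, $\gamma\le\kappa^C$ and $\beta\gamma\le\frac18$.

Theorem 1 applies. The iterates stay within $2\beta$ of $z+u$, where the norm of the inverse derivative at most doubles. After $\lceil\log n\rceil$ steps, the Euclidean Newton step is at most $2^{1-n}$ and $\|D\bar f^{-1}\|\le\kappa^C$. Whp $\|D^2\bar f\|_F\le n^2$, an event common to all trials. On that event the point is accepted.

*The chance of one trial.* Condition on $f$, on all private randomness, and on the auxiliary variables of all trials. Only $f^\circ$ remains random.

Call a trial *good* if its $\tilde A$ satisfies the conclusion of Lemma 2(a), Claim 3 holds, and Claim 4 holds with conditional probability at least $\frac12$. Each trial is good whp. By Markov's inequality, whp at least half of the trials are good.

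The entries of $Df^\circ(z)$ are jointly Gaussian with covariance at most $Cn$ times the identity. By Lemma 3, a good trial violates (8.2) with probability at most $n^{-1/5}$. There are only $n^{o(1)}$ trials, so whp no good trial violates it.

The vector $\Pi_W\zeta$ is independent of $\Pi_{W^\perp}\zeta$. When Claim 4 holds, the Gaussian density shows that (8.1) has probability at least
$$\exp\Big(-C\|y_W\|^2-C\dim W\cdot\log\frac{1+\dim W}{\varepsilon}\Big)\ge2\delta.$$
So each good trial has a set of values of $\zeta$, of probability exactly $\delta$, on which Claim 4 and (8.1) both hold.

*The trials are nearly independent.* Let $z,z'$ be the endpoints of Step 1 in two trials. Given $f$ and $z'$, the blind steps contribute to $\langle z,z'\rangle$ a martingale with random signs. Its squared increments sum to at most $Cn^2/\log^{40}n$, by orthonormality of the $e_i$. The correcting steps contribute at most $Cn/\log^{10}n$, by Cauchy–Schwarz.

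By the Azuma–Hoeffding inequality, $|\langle z,z'\rangle|\le Cn/\log^{10}n$ outside an event of probability $C\exp(-c\log^{20}n)$. Whp this holds for all pairs of trials. The correlation of $\zeta$ and $\zeta'$ has modulus
$$\varrho=\frac{|r_0^2+\langle z,z'\rangle|^2}{(r_0^2+\|z\|^2)^2}\le\frac1{\log n}.$$

Gaussian hypercontractivity [12] states that events of probabilities $p_1,p_2$, determined by two such vectors, occur together with probability at most $(p_1p_2)^{1/(1+\varrho)}$. For our sets this is $\delta^{2/(1+\varrho)}=(1+o(1))\delta^2$.

Let $M$ be the number of good trials whose $\zeta$ falls in its set. Then $\mathbb EM\ge1/(2\delta)\to\infty$ and $\mathbb EM^2\le\mathbb EM+(1+o(1))(\mathbb EM)^2$. By Chebyshev's inequality, whp $M\ge1$, and some trial is accepted. Together with the operation count in Appendix B, this proves Theorem 2. □

## Appendix A

We prove Lemmas 1 and 2, beginning with an elementary fact. If a Gaussian vector $Y$ has any mean $b$, and a covariance $Q$ with $\operatorname{tr}Q\ge4\|Q\|$, then
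$$\mathbb E\|Y\|^{-2}\le C/\mathbb E\|Y\|^2.\tag{A.1}$$
To see this, regard $Y$ as real and scale so that $\|Q\|=1$. Put $M=\mathbb E\|Y\|^2$. Then
$$\mathbb Ee^{-x\|Y\|^2}\le(1+2x)^{-\operatorname{tr}Q/2}\exp\big(-x\|b\|^2/(1+2x)\big).$$
This is at most $e^{-xM/3}$ for $x\le1$, and at most $9(1+2x)^{-2}e^{-M/3}$ for $x\ge1$. Integration over $x>0$ gives (A.1).

**Proof of Lemma 1.** Let $\nu\ge C_0d/\eta$ and $\omega:=\eta+t\nu$. Let $\mathcal E$ be the event $\nu\le\mu_\eta(X)\le2\nu$. We show that
$$\mathbb E\big[|a|^2_{X,\eta};\mathcal E\big]\le C|a|^2_{X_0,\omega},\qquad\mathbb E\big[1/\mu_\eta(X);\mathcal E\big]\le C/\mu_\omega(X_0).\tag{A.2}$$

We may assume that $X_0$ is diagonal, with entries $s_i\ge0$, where $s_i:=0$ for $i>q$. Changing the signs of row $i$ and column $i$ preserves the law of $X$. So $\mathbb E[R_\eta(X);\mathcal E]$ is diagonal.

Let $x^*$ be row $i$ of $X$, and let $B$ consist of the other rows. For $i\le q$, column $i$ of $B$ is $\sqrt t\,g$ with $g$ standard. Let $B'$ consist of the other columns of $B$. Put $S:=\eta(\eta^2+B^*B)^{-1}$ and $S':=\eta(\eta^2+B'B'^*)^{-1}$. The Schur complement formula gives
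$$H_i:=\eta R_\eta(X)_{ii}=\frac1{\eta+x^*Sx},\qquad S_{ii}=\frac1{\eta+t\,g^*S'g}.\tag{A.3}$$

Both $S$ and $S'$ have norm at most $1/\eta$. Their traces are within $3d/\eta$ of $\mu_\eta(X)$, so on $\mathcal E$ they lie in $[\nu/2,3\nu]$. When the relevant trace lies in this interval, (A.1) and (A.3) give
$$\mathbb E[H_i\mid B]\le\frac C{\omega+s_i^2S_{ii}},\qquad\mathbb E[H_i^{-1}\mid B]\le3\omega+s_i^2S_{ii},$$
$$\mathbb E[S_{ii}^{-1}\mid B']\le3\omega,\qquad\mathbb E[S_{ii}\mid B']\le C/\omega.$$
With $x_i:=\omega/(\omega^2+s_i^2)$, it follows that
$$\mathbb E[H_i;\mathcal E]\le Cx_i,\qquad\mathbb E[H_i^{-1};\mathcal E]\le C/x_i.$$
For $i>q$ only the first line is needed.

The first bound is the first half of (A.2). The second half follows from the Cauchy–Schwarz inequality $(\sum x_i)^2/\sum H_i\le\sum x_i^2/H_i$. To obtain the lemma, sum the first half of (A.2) over $\nu=2^j/\Lambda\le\Lambda$ and use (2.1). □

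**Proof of Lemma 2.** (a) The norm bound is standard. In (A.3) we have $x=\sqrt t\,g$ with $g$ standard. Bernstein's inequality gives $|g^*Sg-\operatorname{tr}S|\le\frac12\operatorname{tr}S+1$ outside an event of probability $2e^{-c\eta}$.

Assume this for all rows and all dyadic $\eta$ in the range. Then each $g^*Sg$ lies between $\mu_\eta/2-2$ and $3\mu_\eta/2+3$. Since $\mu_\eta=\sum_iH_i$, the lower bound forces $\mu_\eta\le C$. The upper bound then gives $\mu_\eta\ge c$. Other values of $\eta$ follow from (2.1).

(b) For $\nu\ge C_0d/\eta$ we have $\omega\ge2\sqrt{\eta t\nu}\ge\sqrt t$. Take the trace in the first half of (A.2) when $\nu\ge1$, and use the second half when $\nu\le1$. This gives
$$\mathbb P(\nu\le\mu_\eta\le2\nu)\le C\min(\nu,1/\nu).\tag{A.4}$$
After summing over dyadic $\nu$, it remains to bound the probability that $\mu_\eta<4C_0d/\eta$.

Put $\eta_i=2^i\eta$, stopping at the value in $(n/2,n]$. At that value $\mu_{\eta_i}\ge c$, unless $\|\sqrt t\,G\|>n$, which has probability at most $e^{-n}$. So outside that event there is an $i$ with $\mu_{\eta_i}<4C_0d/\eta_i$ and $\mu_{\eta_{i+1}}\ge4C_0d/\eta_{i+1}$. By (2.1), $\mu_{\eta_i}\ge C_0d/\eta_i$. By (A.4), the probability of this is at most $\sum_iCd/\eta_i\le Cd/\eta$. □

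## Appendix B

We count operations. A value or Jacobian of $f$, $F$ or $\bar f$ costs $O(n^3)$. So does a matrix inverse, or an orthonormal basis of the unused subspace. Two spectral computations remain, and neither needs an exact singular value decomposition.

The first is to find an unused unit vector $e$ with $\|Xe\|\le2\sigma$, given that one with $\|Xe\|\le\sigma$ exists. Restrict $X$ to the admissible subspace, square $(\sigma^2+X^*X)^{-1}$ repeatedly $\lceil\log n\rceil$ times, and normalize the longest column. Components with singular value above $\frac32\sigma$ are damped by a relative factor $e^{-cn}$.

The second is to find $\Pi_W$. Because $s$ is random, whp no trial has a singular value of $X$ within $n^{-10}$ of $s$. Then
$$\big(I+(XX^*/s^2)^{2^j}\big)^{-1},\qquad j=O(\log n),$$
is within $e^{-n}$ of $\Pi_W$. The formula $X^\dagger=X^*(XX^*+s^2\Pi_W)^{-1}\Pi_{W^\perp}$ gives $X^\dagger$ to within $n^Ce^{-n}$.

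Each of the $\lambda^2$ iterations in Step 3 magnifies errors by at most $n^C$. So $u$ is computed to within $e^{-n/2}$, which does not affect Section 8.

A trial therefore costs $O(n^3\log^{42}n)$ operations. There are $\lceil\exp(2\lambda^{2001})\rceil$ trials, which gives the bound in Theorem 2.
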